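\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\NI}{\mathrel{|\!\!\sim}}

\title{Another entropy for Default Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann's lexicographic closure disagrees with the Maximal Entropy approach
to defaults. This paper asks how much of the disagreement is due to
Shannon's formula. All defaults receive the same vanishing tolerance, and the
entropy ranges over the \emph{regular} ones: sums of a strictly concave
function of the probabilities, subject to growth and tameness conditions.
For finite sets of defaults of finite rank, we determine which of these
entropies yield exactly the rational closure (R\'enyi's of order between $0$
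and $1$ do), which extend it, and which let exceptional situations inherit an
unrelated default. The last two properties hold together in a narrow,
nonempty band between Shannon and R\'enyi. Every entropy in the band compares
violated defaults lexicographically, by a weighted count. On irredundant sets
the weights do not depend on the entropy: a default of rank $r$ with an
$m$-fold exceptional antecedent weighs $m^{r/(r+1)}$. Lehmann's closure itself
is obtained on balanced sets, and on every set after a rewriting with new
variables. Without rewriting, no strictly concave objective with positive
maximizers supports all its conclusions on all sets.
\end{abstract}

\section{Plan of this paper}
Section~\ref{sec:intro} states the question and summarizes the answer.
Section~\ref{sec:back} recalls the two closures and the requirements that
motivate them, and then reviews earlier work.
Section~\ref{sec:what} attaches a closure to every regular entropy.
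Section~\ref{sec:price} estimates the Lagrange multipliers, on which the later
proofs rest.
Section~\ref{sec:rat} finds the entropies that extend the rational closure
and those that reproduce it.
Section~\ref{sec:ind} finds those that respect independence.
Section~\ref{sec:weights} shows that the two requirements together force a
weighted lexicographic comparison, and computes the weights for irredundant
sets.
Section~\ref{sec:lex} compares the outcome with Lehmann's own construction.
Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} says what
remains open.

\section{Introduction}
\label{sec:intro}
In~\cite{Leh}, D.~Lehmann distinguished a prototypical reading of defaults,
formalized by the rational closure of~\cite{LM}, from a presumptive one, for
which he defined the lexicographic closure. The latter counts violated
defaults and gives absolute priority to those of higher rank. Lehmann cited
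the Maximal Entropy approach of~\cite{GMP} in support of counting. His Winged
Penguins example shows that the same approach rejects absolute priority: it
trades one default of rank one for two of rank zero.

That approach has two ingredients: the principle of choosing the most spread
out distribution compatible with the defaults, and Shannon's way of measuring
spread. We keep the first and vary the second. Can some entropy meet the
requirements that led Lehmann to his closure, and if so, what does it conclude?

Consider an entropy $\sum_w\varphi(P(w))$ that is regular in the sense of
Definition~\ref{def:reg}, and finite sets of defaults of finite rank. Put
\[
\psi(t)=\varphi'(e^{-t}),\qquad \beta(t)=t\,\psi'(t)/\psi(t).
\]
The growth of $\beta$ as $t\to\infty$ decides which requirements are met.
Theorems~\ref{th:rat} and~\ref{th:ind} give the following table, whose rows
exhaust the regular entropies.
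\begin{center}
\small
\begin{tabular}{llll}
growth of $\beta$ & example of $\psi$ & rational closure & independence\\
\hline
bounded & $1+t$ (Shannon) & not always included & yes\\
unbounded, $o(\log t)$ & $\exp(\log^{3/2}(1+t))$ & included & yes\\
$\Omega(\log t)$, $o(t)$ & $\exp\sqrt t$ & included & no\\
of order $t$ & $e^{(1-\alpha)t}$ (R\'enyi) & obtained exactly & no
\end{tabular}
\end{center}
The entropies of the second row will be called \emph{presumptive}. Ranks play
no part in the maximization problem, yet all these entropies give absolute
priority to higher ranks. On irredundant sets they also agree on the weight of
each default within its rank (Theorem~\ref{th:weights}). These weights need not
be equal, as Lehmann's are: at rank one, a default about a doubly exceptional
class weighs $\sqrt2$ times as much as one about a simply exceptional class.
Section~\ref{sec:lex} recovers the lexicographic closure exactly for the sets
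called balanced there, and for a suitable presentation of any set.

\section{Closures and their requirements}
\label{sec:back}
\subsection{Ranks, levels and independence}
Each set of defaults comes with a finite propositional language. Its $N\ge2$
models are called worlds, and a world is identified with a formula describing
it. For a default $d=(a:b)$, let $V_d$ be the set of models of $a\wedge b$ and
$F_d$ the set of models of $a\wedge\neg b$. The worlds of $V_d$ \emph{verify}
$d$ and those of $F_d$ \emph{violate} it. Given a finite set $D$ of defaults,
$X(w)$ is the set of its members that $w$ violates.

Put $E_0=D$. Let $E_{i+1}$ consist of the $(a:b)\in E_i$ such that every model
of $a$ violates a member of $E_i$. The \emph{rank} of a formula is the least
$i$ such that one of its models violates no member of $E_i$. The rank of a
default is that of its antecedent. \emph{Throughout the paper, sets of
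defaults are finite and all their members have finite rank.}

The \emph{level} $z(w)$ is $0$ if $X(w)$ is empty, and otherwise one more than
the largest rank in $X(w)$. Some world has level $0$, and the rank of a
satisfiable formula is the least level of its models. Hence
\begin{equation}
\label{eq:level}
\text{if $d$ has rank $r$, then }\ \min_{w\in V_d}z(w)=r\ \text{ and }\
z(w)>r\text{ on }F_d .
\end{equation}

A modular ordering of the worlds, i.e., the strict part of a total preorder,
defines a consequence relation: $a\NI b$ iff all minimal models of $a$ satisfy
$b$. This relation is rational~\cite{LM}, and it determines the ordering.
Ordering worlds by level defines the \emph{rational closure} $\overline D$. The
\emph{tuple} of $w$ lists the numbers of defaults of each rank in $X(w)$,
highest rank first. Ordering worlds lexicographically by their tuples defines
the \emph{lexicographic closure} $D^l$.

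Lehmann asks that a closure be rational, that it include $\overline D$, and
that it obey a presumption of independence. The last demand is informal
in~\cite{Leh}. We need only one instance of it.

\begin{definition}
A closure operation \emph{respects independence} if the closure of
$D\cup\{(:p)\}$ contains $a\NI p$ whenever the variable $p$ occurs neither in
$D$ nor in $a$.
\end{definition}

Here $(:p)$ stands for $(\mathbf{true}:p)$. The lexicographic closure respects
independence. The rational closure does not: for the Swedes set
$\{(:q),(:p)\}$ it omits $\neg q\NI p$.

\subsection{Related Work}
The reading of defaults as constraints under which entropy is maximized is due
to Goldszmidt, Morris and Pearl~\cite{GMP}. They computed the limit, by a
recursion on Lagrange multipliers, for \emph{Minimal Core} sets: those in which
each default is the only one violated by some world. Our use of multipliers
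descends from theirs. Weydert~\cite{Wey} recast the approach with
infinitesimals, and the idea of controlling the limit by Wilkie's
theorem~\cite{Wil} is his.

The two closest results keep Shannon's entropy and change something else.
Bourne and Parsons~\cite{BP} obtain lexicographic entailment by assigning
suitably different strengths to the defaults. Hill and Paris~\cite{HP} obtain
the rational closure by maximizing over a generalized kind of infinitesimal
probability function. Here the distributions are ordinary and the strengths
are equal, so priorities have to come out of the maximization. Both~\cite{BP}
and~\cite{HP} exhibit a way of reaching one given closure, whereas we
characterize all regular entropies that meet each requirement.

A lexicographic construction was found independently of Lehmann
in~\cite{BCDLP}. Rational extensions of the rational closure are studied as a
class in~\cite{CMV}, and~\cite{HKM} proves that the lexicographic closure
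satisfies syntax splitting, a general form of independence. Comparing violated
sets by inclusion, rank by rank, gives the multipreference closure~\cite{GG}
and system~W~\cite{KB}. Outside default reasoning, Hanel and Thurner~\cite{HT}
classify entropies by two exponents $(c,d)$, the model case being
$\varphi(s)\approx s^c\log^d(1/s)$ near $0$. The presumptive entropies fall
between their classes: they would need $c=1$ and an infinite $d$.

\section{What is an entropy?}
\label{sec:what}
A function is \emph{definable} if its graph is first-order definable, with real
parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Every function given by a formula
built from arithmetic operations, $\exp$ and $\log$ is definable. This
structure is o-minimal~\cite{Wil}. Consequently~\cite{vdD}, a definable
function of one variable is continuously differentiable and monotone for all
large arguments, so it has a limit in $[-\infty,\infty]$. Its derivative is
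again definable.

\begin{definition}
\label{def:reg}
A \emph{regular entropy} is a function
\[
H(P)=\sum_w\varphi(P(w)),\qquad \varphi(s)=\int_0^s\psi(\log(1/x))\,dx ,
\]
whose \emph{profile} $\psi:[0,\infty)\to[1,\infty)$ is continuous, strictly
increasing, unbounded, definable, and $O(e^{\theta_0t})$ for some $\theta_0<1$.
Its \emph{index} is the function $\beta(t)=t\psi'(t)/\psi(t)$, defined for
large $t$.
\end{definition}

Thus $\varphi$ is strictly concave, with infinite slope at $0$. The bound
$\psi\ge1$ is a normalization, since adding a constant to $\psi$ adds a
constant to $H$. Shannon's entropy has profile $1+t$, and those of Anteneodo
and Plastino~\cite{AP} have profiles $1+t^\gamma$. For $0<\alpha<1$, the
entropies of R\'enyi~\cite{Ren} and Tsallis~\cite{Tsa} of order $\alpha$ are
increasing functions of $\sum_wP(w)^\alpha$. They have the same maximizers as
the regular entropy of profile $e^{(1-\alpha)t}$.

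The functions $\beta(t)$, $\beta(t)/\log t$ and $\beta(t)/t$ have limits. The
last limit is at most $\theta_0$. So there are $\theta<1$ and $C$ with
$\beta(t)\le\theta t$ for large $t$ and
\begin{equation}
\label{eq:growth}
\psi(t+s)\le Ce^{\theta s}\psi(t)\qquad(t,s\ge0).
\end{equation}

For $0<\varepsilon<1$, call a distribution $P$ on the worlds \emph{feasible} if
\[
P(F_d)\le\varepsilon P(V_d)\qquad\text{for all }d\in D .
\]
By~(\ref{eq:level}), the positive distribution proportional to
$(\varepsilon/N)^{z(w)}$ is feasible. By strict concavity, $H$ has a unique
feasible maximizer $P_\varepsilon$. It is positive, for otherwise moving toward
a positive feasible distribution would increase $H$ at an infinite rate.

\begin{definition}
\label{def:closure}
The closure $D^H$ consists of the assertions $a\NI b$ such that $a$ is
unsatisfiable or $P_\varepsilon(b\mid a)\to1$ as $\varepsilon\to0$.
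\end{definition}

From now on $H$ is regular, and
\[
L=\log(1/\varepsilon),\qquad t_w=-\log P_\varepsilon(w),\qquad
t(A)=\min_{w\in A}t_w ,
\]
with $t(\emptyset)=\infty$. Asymptotic notation refers to $L\to\infty$, with
$H$, $D$ and the language fixed. Write $u\prec v$ if $t_v-t_u\to+\infty$.

\begin{theorem}
\label{th:mod}
The ordering $\prec$ is modular and defines $D^H$. Hence $D^H$ is a rational
relation. It includes $D$.
\end{theorem}
\begin{proof}
The constraints are linear and $H$ is concave. So $P_\varepsilon$ is the only
positive feasible distribution for which there are $\nu$ and $\lambda_d\ge0$,
with $\lambda_d=0$ unless the constraint of $d$ is an equality, such that
\begin{equation}
\label{eq:kkt}
\psi(t_w)=\nu+\sum_{d:\,w\in F_d}\lambda_d
-\varepsilon\sum_{d:\,w\in V_d}\lambda_d\qquad\text{for all }w .
\end{equation}
This description is first-order, so each $t_v-t_u$ is a definable function of
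$L$ and has a limit. Therefore $u\not\prec v$ means $t_v\le t_u+O(1)$, and this
relation is a total preorder. The minimal models of $a$ have probabilities
within constant factors of one another, and its other models have negligible
probability in comparison. Thus $P_\varepsilon(b\mid a)\to1$ iff all minimal
models of $a$ satisfy $b$. Finally, $P_\varepsilon(b\mid a)\ge1/(1+\varepsilon)$
for $(a:b)\in D$.
\end{proof}

\section{The price of a default}
\label{sec:price}
For each $\varepsilon$, fix multipliers as in~(\ref{eq:kkt}). Think of
$\lambda_d$ as the price of violating $d$, and put
$S(w)=\sum_{d\in X(w)}\lambda_d$. The constraints give
\begin{equation}
\label{eq:tight}
\begin{aligned}
t(F_d)&\ge t(V_d)+L-\log N&&\text{for every }d,\\
t(F_d)&\le t(V_d)+L+\log N&&\text{if }\lambda_d>0 .
\end{aligned}
\end{equation}
They also give $t_w\ge L$ whenever $X(w)\ne\emptyset$. The first lemma says
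that $S(w)$ is the only significant term on the right of~(\ref{eq:kkt}).

\begin{lemma}
\label{le:price}
For every world $w$ and default $d$,
\begin{gather*}
\psi(t_w)-O(1)\le S(w)\le(1+O(\varepsilon^{1-\theta}))\,\psi(t_w),\\
\lambda_d\le(1+o(1))\,\psi(t(V_d)+L+\log N).
\end{gather*}
\end{lemma}
\begin{proof}
Multiply~(\ref{eq:kkt}) by $P_\varepsilon(w)$ and sum over $w$. The terms in
$\lambda_d$ cancel, so $\nu=\sum_we^{-t_w}\psi(t_w)$ is positive and bounded.
This gives the lower bound on $S(w)$.

Let $M$ be the largest ratio $\lambda_d/\psi(t(F_d))$ over the $d$ with
$\lambda_d>0$; if there is no such $d$, nothing is left to prove. If
$\lambda_d>0$ and $w\in V_d$, then $t(F_d)\le t_w+L+\log N$. By~(\ref{eq:growth}),
$\varepsilon\lambda_d$ is then at most a constant times
$M\varepsilon^{1-\theta}\psi(t_w)$. Hence, for a constant $C'$ and all $w$,
\[
S(w)\le(1+C'M\varepsilon^{1-\theta})\,\psi(t_w).
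\]
Apply this to a most probable world of $F_d$, for a $d$ attaining $M$. We get
$M\le1+C'M\varepsilon^{1-\theta}$, so $M\le1+o(1)$. Both upper bounds follow,
the second by~(\ref{eq:tight}).
\end{proof}

When $\beta\to\infty$, put $h=L/\beta(L)$. Then $h=o(L)$, and $h\ge1$ for large
$L$.

\begin{lemma}
\label{le:size}
Let $w$ be a world.
\begin{enumerate}
\item $t_w\ge z(w)L-O(1)$, and $t_w=O(1)$ if $z(w)=0$.
\item If $z(w)\le1$, or if $\beta$ is bounded, then $\psi(t_w)=O(\psi(L))$.
\item If $\beta\to\infty$, then $t_w=z(w)L+O(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A world of level at least $k+1$ violates a default all of whose verifiers have
level at least $k$. The lower bound in~1 follows from~(\ref{eq:tight}) by
induction on $k$. At level $0$ we have $S(w)=0$, so $t_w=O(1)$ by
Lemma~\ref{le:price}.

Let $s_k=\max\{t_w:z(w)\le k\}$. A world of level at most $k+1$ violates only
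defaults $d$ with $t(V_d)\le s_k$. Lemma~\ref{le:price} and~(\ref{eq:growth})
therefore give
\begin{equation}
\label{eq:step}
\psi(s_{k+1})=O(\psi(s_k+L)).
\end{equation}
In particular $\psi(s_1)=O(\psi(L))$. If $\beta$ is bounded, there is a $K$,
depending only on $\psi$, with $\psi(2t)\le K\psi(t)$ for all $t$. So
\begin{equation}
\label{eq:doubling}
\psi(s+t)\le K\max(\psi(s),\psi(t)),
\end{equation}
and~2 follows from~(\ref{eq:step}) by induction.

If $\beta\to\infty$, it is eventually increasing, so
$\psi(s)/\psi(t)\ge(s/t)^{\beta(L)}$ for $s\ge t\ge L$ and large $L$.
Then~(\ref{eq:step}) gives $s_{k+1}\le(s_k+L)(1+O(1/\beta(L)))$. By induction
$s_k\le kL+O(h)$, which together with~1 proves~3.
\end{proof}

\begin{example}[Winged Penguins]
\label{ex:wp}
Let $D=\{(q:x),(q:y),(p:q),(p:\neg x)\}$ and let the evidence be
$p\wedge(x\vee\neg y)$. Its model $u=p\wedge q\wedge\neg x\wedge\neg y$
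violates just the two defaults of rank zero. For the profile $1+t^\gamma$,
Lemma~\ref{le:price} gives $t_u\le(2^{1/\gamma}+o(1))L$. Every other model $w$
of the evidence has level $2$, so $t_w\ge2L-O(1)$. Thus every $\gamma>1$
concludes $q$, as Lehmann does, although Shannon's $\gamma=1$ does not. We
shall see that each fixed $\gamma$ fails on a larger example.
\end{example}

The effect of an unrelated default can be read off~(\ref{eq:kkt}). Suppose $p$
does not occur in $D$. For an assignment $w$ to the other variables, let $w^+$
and $w^-$ extend it with $p$ true and false. Adding $(:p)$ to $D$ does not
change the rank of a formula without $p$.

\begin{lemma}
\label{le:p}
For the set $D\cup\{(:p)\}$, the difference
$\Delta=\psi(t_{w^-})-\psi(t_{w^+})$ does not depend on $w$, and
$\psi(L)-O(1)\le\Delta\le O(\psi(L))$.
\end{lemma}
\begin{proof}
By~(\ref{eq:kkt}), $\Delta=(1+\varepsilon)\lambda_{(:p)}$. The upper bound
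follows from Lemmas~\ref{le:price} and~\ref{le:size} and~(\ref{eq:growth}). For
the lower bound, take $w$ violating no member of $D$. Then $t_{w^+}=O(1)$ and
$t_{w^-}\ge L$.
\end{proof}

\section{Rational closure}
\label{sec:rat}
\begin{theorem}
\label{th:rat}
Let $H$ be a regular entropy.
\begin{enumerate}
\item $\overline D\subseteq D^H$ for every $D$ iff $\beta(t)\to\infty$.
\item $\overline D=D^H$ for every $D$ iff $\lim\beta(t)/t>0$.
\end{enumerate}
In particular, maximizing R\'enyi's entropy of any order $0<\alpha<1$ yields
exactly the rational closure.
\end{theorem}
\begin{proof}
If $\beta\to\infty$, Lemma~\ref{le:size} gives $t_w=z(w)L+o(L)$. So $\prec$
refines the ordering by levels, and $\overline D\subseteq D^H$. If
$\lim\beta(t)/t>0$, then $h=O(1)$ and the two orderings coincide.

Suppose $\beta$ is bounded. Take $K$ as in~(\ref{eq:doubling}), an integer
$n>K+K^2$, and
\[
D=\{(:p_1),\ldots,(:p_n),(:q),(\neg q:x)\}.
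\]
Let $u$ make exactly the $p_i$ false, $v$ exactly $q$ and $x$, and $v'$ exactly
$q$. Then $z(u)=1$ and $z(v)=2$, so $u\vee v\NI u$ is in $\overline D$. We now
use Lemma~\ref{le:price} repeatedly. Some world violates only $(:p_i)$, so
$\lambda_{(:p_i)}\ge\psi(L)-O(1)$ and $\psi(t_u)\ge(n-o(1))\psi(L)$. Next,
$\lambda_{(:q)}\le(1+o(1))\psi(2L)\le(K+o(1))\psi(L)$. The world $v'$ violates
only $(:q)$, so $\psi(t_{v'})\le(K+o(1))\psi(L)$ as well. Since $v'$ verifies
$(\neg q:x)$,
\[
\lambda_{(\neg q:x)}\le(1+o(1))\psi(t_{v'}+2L)\le(K^2+o(1))\psi(L).
\]
Hence $\psi(t_v)\le(K+K^2+o(1))\psi(L)$. So $t_v<t_u$ for large $L$, and
$u\vee v\NI u$ is not in $D^H$.

Suppose finally that $\beta(t)/t\to0$. Then $\psi(t+c)-\psi(t)=o(\psi(t))$ as
$t\to\infty$, for each constant $c$. Take the set $\{(:q),(:p)\}$ and
$w=\neg q$. By Lemma~\ref{le:size}, $t_{w^+}\to\infty$ and
$\psi(t_{w^+})=O(\psi(L))$. If $t_{w^-}\le t_{w^+}+O(1)$, then
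$\Delta=o(\psi(L))$, contrary to Lemma~\ref{le:p}. So $\neg q\NI p$ is
accepted, and it is not in the rational closure.
\end{proof}

\section{Independence}
\label{sec:ind}
Priority needs a profile that grows fast. Independence needs one that grows
slowly enough for the price of a default of rank zero to be felt at every
level.

\begin{lemma}
\label{le:gap}
Let $\beta(t)=o(\log t)$. If $\psi(t_v)-\psi(t_u)\ge\eta\,\psi(L)$ for some
$\eta>0$ and arbitrarily large $L$, then $u\prec v$.
\end{lemma}
\begin{proof}
Otherwise $t_v\le t_u+c$ for a constant $c>0$ and all large $L$. So it is
enough to show $\psi(t_u+c)-\psi(t_u)=o(\psi(L))$. This is clear if $z(u)=0$.
If $z(u)=k\ge1$, then $t_u\to\infty$ and the difference equals
$c\,\psi(s)\beta(s)/s$ for some $s\in[t_u,t_u+c]$.

If $\beta$ is bounded, $\psi(s)=O(\psi(L))$ by Lemma~\ref{le:size}
and~(\ref{eq:growth}), while $\beta(s)/s\to0$. If $\beta\to\infty$, then
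$s=(k+o(1))L$. In that case $\beta(s)/s=L^{-1+o(1)}$, while
$\psi(s)/\psi(L)\le(k+1)^{\beta((k+1)L)}=L^{o(1)}$.
\end{proof}

\begin{theorem}
\label{th:ind}
For a regular entropy $H$, the operation $D\mapsto D^H$ respects independence
iff $\beta(t)=o(\log t)$.

More precisely, let $\beta(t)/\log t\to c\in(0,\infty]$, let $a$ have finite
rank $k\ge2$ for $D$, and let $p$ occur in neither. Then $(D\cup\{(:p)\})^H$
contains $a\NI p$ if $c\log k<1$, and does not if $c\log k>1$.
\end{theorem}
\begin{proof}
If $\beta(t)=o(\log t)$, Lemmas~\ref{le:p} and~\ref{le:gap} give
$w^+\prec w^-$ for every $w$. So the minimal models of a formula without $p$
satisfy $p$.

Now let $c>0$, so that $\beta\to\infty$. The minimal models of $a$ have level
$k$. For a pair $w^+,w^-$ of level $k$, the mean value theorem and
Lemma~\ref{le:size} give
\[
t_{w^-}-t_{w^+}=\frac{\Delta\,s}{\psi(s)\beta(s)},\qquad s=(k+o(1))L .
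\]
If $c$ is finite, then
\[
\log\frac{\psi(s)}{\psi(L)}=\int_L^s\frac{\beta(x)}{x}\,dx
=(c\log k+o(1))\log L ,
\]
and so $t_{w^-}-t_{w^+}=L^{1-c\log k+o(1)}$ by Lemma~\ref{le:p}. If $c=\infty$,
the same integral eventually exceeds $2\log L$, and the difference tends to
$0$. Thus, for $c\log k<1$, no $w^-$ is a minimal model of $a$. For
$c\log k>1$, the minimal models come in pairs $w^+,w^-$.

Every rank occurs: for the defaults
$(\neg q_1\wedge\dots\wedge\neg q_{i-1}:q_i)$, $1\le i\le k$, the formula
$\neg q_1\wedge\dots\wedge\neg q_k$ has rank $k$. So independence fails
whenever $c>0$.
\end{proof}

\section{Weighted lexicographic orderings}
\label{sec:weights}
\subsection{Introduction and definition}
\begin{definition}
A regular entropy $H$ is \emph{presumptive} if $\overline D\subseteq D^H$ for
every $D$ and the operation $D\mapsto D^H$ respects independence.
\end{definition}

By Theorems~\ref{th:rat} and~\ref{th:ind}, this holds iff $\beta(t)\to\infty$
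and $\beta(t)=o(\log t)$. Such entropies exist: the profile
$\exp(\log^{3/2}(1+t))$ has $\beta(t)\sim\frac32\sqrt{\log t}$.

In this section $H$ is presumptive. Then $h=L^{1-o(1)}\to\infty$. For $k\ge1$
put $\Psi_k=\psi(kL)$ and $\delta_k=\Psi_k/h$, and put $\delta_0=1$.

\begin{lemma}
\label{le:scale}
Fix $k\ge1$.
\begin{enumerate}
\item $\Psi_k=o(\Psi_{k+1})$, $\ \delta_{k-1}=O(\delta_k)$ and
$\delta_k=o(\Psi_1)$.
\item $\psi(t_w)=S(w)+O(1)$ for every world $w$.
\item $\psi(kL+xh)=e^{x/k+o(1)}\Psi_k$, uniformly for bounded $x$.
\item Let $t=kL+O(h)$. Then $s=t+O(1)$ iff $\psi(s)=\psi(t)+O(\delta_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For large $L$ we have $\Psi_{k+1}/\Psi_k\ge(1+1/k)^{\beta(L)}$, $\ \Psi_1\ge L$,
and $\Psi_k/\Psi_1\le k^{\beta(kL)}=L^{o(1)}$. This proves~1. Since $t_w=O(L)$
and $\log\psi(t)=o(t)$, we have $\varepsilon^{1-\theta}\psi(t_w)\to0$. So~2
follows from Lemma~\ref{le:price}.

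The definable function $\beta(2t)/\beta(t)$ has a limit, which is at least $1$.
A larger limit would make $\beta$ grow at least like a power of $t$, so the
limit is $1$. By monotonicity, $\beta(t)/\beta(L)\to1$ uniformly for
$L/2\le t\le(k+1)L$. Therefore
\[
\frac{\psi'(t)}{\psi(t)}=\frac{\beta(t)}{t}=\frac{1+o(1)}{kh}
\qquad\text{for }t=kL+O(h).
\]
Integration gives~3. It follows that, for $t=kL+O(h)$, the derivative $\psi'$
lies between two positive constant multiples of $\delta_k$ on $[t-h,t+h]$. As
$\psi$ is increasing and $h\to\infty$, this gives~4.
\end{proof}

\subsection{The weights}
For $d$ of rank $r$, let $F_d^*$ be the set of worlds that violate $d$ and no
other default of rank $r$ or more.

\begin{definition}
The set $D$ is \emph{irredundant} if $F_d^*\ne\emptyset$ for every $d\in D$.
\end{definition}

This says that no default, read as a material implication, follows from the
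others of equal or higher rank. It is weaker than Minimal Core.

Given weights $\omega_d$, let $W_r(w)$ be the total weight of the defaults of
rank $r$ that $w$ violates. For $d$ of rank $r$, put $m_d=1$ if $r=0$, and
otherwise
\[
m_d=\min\{W_{r-1}(w):w\in V_d,\ z(w)=r\}.
\]
Every model of level $r$ of the antecedent of $d$ verifies $d$. So $m_d$
depends only on that antecedent, and measures how exceptional it is.

\begin{theorem}
\label{th:weights}
Let $H$ be presumptive. For every $D$ there are weights $\omega_d\ge0$ with the
following properties.
\begin{enumerate}
\item If $u$ and $v$ violate the same defaults of rank above $r$, and
$W_r(u)<W_r(v)$, then $u\prec v$.
\item If $d$ has rank $r$, every $w\in F_d$ of level $r+1$ has
$W_r(w)\ge m_d^{\,r/(r+1)}$. If $\omega_d>0$, equality holds for some such $w$.
\item If $D$ is irredundant, then for every $d$, of rank $r$,
\[
\omega_d=m_d^{\,r/(r+1)}\ge1
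\qquad\text{and}\qquad\lambda_d=(\omega_d+o(1))\Psi_{r+1}.
\]
The first equation determines the weights rank by rank, independently of $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $d$ has rank $r$, then $t(V_d)=rL+O(h)$ by Lemma~\ref{le:size}. By
Lemmas~\ref{le:price} and~\ref{le:scale}, the ratio $\lambda_d/\Psi_{r+1}$ is
bounded. Choose a sequence $L\to\infty$ along which all these ratios converge,
call the limits $\omega_d$, and work along this sequence.

For $u$ and $v$ as in~1, the prices of rank above $r$ cancel and those of rank
below $r$ are $o(\Psi_{r+1})$. So
\[
\psi(t_v)-\psi(t_u)=(W_r(v)-W_r(u)+o(1))\Psi_{r+1},
\]
and Lemma~\ref{le:gap} gives $u\prec v$.

Let $w$ have level $k\ge1$. Then $\psi(t_w)=(W_{k-1}(w)+o(1))\Psi_k$ and
$t_w=kL+O(h)$. By part~3 of Lemma~\ref{le:scale}, $W_{k-1}(w)>0$ and
\begin{equation}
\label{eq:second}
t_w=kL+(k\log W_{k-1}(w)+o(1))\,h .
\end{equation}
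For $d$ of rank $r$ it follows that $t(V_d)=rL+(r\log m_d+o(1))h$. This holds
for $r=0$ too, because $h\to\infty$. If $w\in F_d$ has level $r+1$,
then~(\ref{eq:tight}) and~(\ref{eq:second}) give
\[
(r+1)\log W_r(w)\ge r\log m_d .
\]
If $\omega_d>0$, then $\lambda_d>0$ eventually, and $t(F_d)=t(V_d)+L+O(1)$. So
a most probable world of $F_d$ has level $r+1$ and gives equality. This
proves~2.

If $D$ is irredundant, take $w\in F_d^*$. It has level $r+1$, so
$\omega_d=W_r(w)>0$. This is the least value of $W_r$ on $F_d$, so~2 gives
$\omega_d=m_d^{\,r/(r+1)}$. By induction on the rank, $m_d\ge1$ and
$\omega_d\ge1$. The limits do not depend on the sequence chosen, so the bounded
ratios $\lambda_d/\Psi_{r+1}$ converge as $L\to\infty$.
\end{proof}

System~W prefers $u$ to $v$ if, at the highest rank where their violated sets
differ, that of $u$ is included in that of $v$. For irredundant $D$ the weights
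are positive, so this implies $u\prec v$. On such sets, therefore, every
presumptive entropy yields a rational extension of system~W.

\subsection{A recursion for irredundant sets}
Theorem~\ref{th:weights} is silent when the weights tie at the highest rank
where two violated sets differ. For irredundant sets the whole ordering can be
described without any maximization. Define functions $\mu_d$ of $L$, for large
$L$, by induction on the rank $r$ of $d$, writing $\mu(Y)=\sum_{e\in Y}\mu_e$.
Put $\tau_d=0$ if $r=0$, and otherwise
\[
\tau_d=\psi^{-1}\bigl(\min\{\mu(X(w)):w\in V_d,\ z(w)=r\}\bigr).
\]
Then put
\[
\mu_d=\psi(\tau_d+L)-\min\{\mu(X(w)\setminus\{d\}):w\in F_d^*\}.
\]

\begin{theorem}
\label{th:rec}
Let $H$ be presumptive and $D$ irredundant. Then
$\mu_d=\lambda_d+O(\delta_{r+1})$ for every $d$ of rank $r$, and
\[
t_w=\psi^{-1}(\mu(X(w)))+O(1)
\]
for every world $w$ of positive level.
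\end{theorem}
\begin{proof}
Assume the first claim for ranks below $r$, and let $d$ have rank $r$. We first
show $\tau_d=t(V_d)+O(1)$. For $r=0$ this is Lemma~\ref{le:size}. For $r\ge1$,
every $w$ of level $r$ has $\psi(t_w)=\mu(X(w))+O(\delta_r)$, and $t(V_d)$ is
attained at level $r$ for large $L$. So $\tau_d$ is well defined,
$\psi(\tau_d)=\psi(t(V_d))+O(\delta_r)$, and part~4 of Lemma~\ref{le:scale}
applies.

By Theorem~\ref{th:weights}, $\lambda_d>0$ for large $L$. So
$t(F_d)=\tau_d+L+O(1)$ by~(\ref{eq:tight}), and
\[
\psi(t(F_d))=\psi(\tau_d+L)+O(\delta_{r+1}).
\]
The weights being positive, every world of $F_d^*$ precedes every other world
of $F_d$ in the ordering $\prec$. Hence also
\[
\psi(t(F_d))=\lambda_d+\min\{\mu(X(w)\setminus\{d\}):w\in F_d^*\}+O(\delta_r).
\]
Comparing the two expressions proves the first claim. For $w$ of level $k\ge1$
we now have $\psi(t_w)=\mu(X(w))+O(\delta_k)$, and part~4 of
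Lemma~\ref{le:scale} gives the second.
\end{proof}

\section{Lexicographic closure}
\label{sec:lex}
\subsection{Balanced sets}
\begin{definition}
An irredundant set is \emph{balanced} if, whenever $d$ and $e$ have the same
rank, $V_d$ and $V_e$ have the same least tuple, and so do $F_d$ and $F_e$.
\end{definition}

Irredundant sets of defaults of rank zero are balanced. This covers the Swedes
and the Musicians of~\cite{Leh}. The set of Example~\ref{ex:wp} is balanced
too.

\begin{theorem}
\label{th:bal}
If $D$ is balanced, then $D^H=D^l$ for every presumptive $H$. Conversely, if
$D$ is Minimal Core and $D^H=D^l$ for some regular $H$, then $D$ is balanced.
\end{theorem}
\begin{proof}
Let $D$ be balanced. By Theorems~\ref{th:weights} and~\ref{th:rec},
$\mu_d=(\omega_d+o(1))\Psi_{r+1}$ for $d$ of rank $r$, with $\omega_d\ge1$. We
show by induction that, for large $L$, $\mu_d$ depends only on $r$.

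Assume this below $r$. For sets $Y$ of defaults of rank below $r$, the sum
$\mu(Y)$ then depends only on the numbers of members of each rank. As
$\Psi_k=o(\Psi_{k+1})$, it orders these tuples of numbers lexicographically. So
the two minima defining $\mu_d$ are attained at worlds of least tuple. The
least tuple of $V_d$ occurs at level $r$, and that of $F_d$ occurs in $F_d^*$.
By balance, both minima are the same for all $d$ of rank $r$. This completes
the induction.

If $u$ and $v$ have the same tuple, then $t_u-t_v=O(1)$, by
Theorem~\ref{th:rec} or, at level $0$, by Lemma~\ref{le:size}. If $u$ has the
smaller tuple, then $\mu(X(v))-\mu(X(u))\ge\Psi_1/2$ for large $L$. Moreover
$\psi(t_w)=\mu(X(w))+o(\Psi_1)$ for all $w$, since every $\delta_k$ is
$o(\Psi_1)$. So $u\prec v$ by Lemma~\ref{le:gap}. Hence $D^H=D^l$.

For the converse, some world violates only $d$, so
$\lambda_d\ge\psi(L)-O(1)>0$. Thus $t(F_d)=t(V_d)+L+O(1)$ for every $d$. Let
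$d$ and $e$ have the same rank. The least tuples of $F_d$ and $F_e$ are equal,
each recording a single violation. Since $\prec$ is the ordering by tuples,
$t(F_d)-t(F_e)=O(1)$. Hence $t(V_d)-t(V_e)=O(1)$, and the least tuples of $V_d$
and $V_e$ are equal as well.
\end{proof}

\subsection{Arbitrary sets}
Every set has a balanced presentation with the same number of defaults. Let
$a_r$ be the disjunction of the antecedents of rank $r$. For $d=(a:b)$ of rank
$r$, take a new variable $g_d$ and put
\[
d^\flat=(\,a_r\vee\neg g_d\ :\ (a\to b)\wedge g_d\,),\qquad
D^\flat=\{d^\flat:d\in D\}.
\]
The rewriting uses the ranks to group antecedents. All defaults still receive
the same tolerance.

\begin{corollary}
For every $D$ and every presumptive $H$, the restriction of $(D^\flat)^H$ to
the language of $D$ is $D^l$.
\end{corollary}
\begin{proof}
A world violates $d^\flat$ iff it violates $d$ or makes $g_d$ false. So an old
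world, extended with all $g_d$ true, violates exactly the copies of the
defaults it violated before. Its other extensions violate at least those.

By induction, the $i$-th set in the rank construction for $D^\flat$ is
$E_i^\flat=\{d^\flat:d\in E_i\}$. Indeed, let $d\in E_i$ have rank $r\ge i$. A
world violating no member of $E_i^\flat$ makes $g_d$ true. So such a world can
satisfy $a_r\vee\neg g_d$ iff some model of $a_r$ violates no member of $E_i$,
i.e., iff $r=i$. Ranks are thus preserved. The least tuple among the extensions
of an old world is its old tuple, so $(D^\flat)^l$ restricts to $D^l$.

An old world of level $0$, extended with only $g_d$ false, violates only
$d^\flat$. So $D^\flat$ is Minimal Core, and the least tuple of $F_{d^\flat}$
depends only on $r$. The verifiers of $d^\flat$ satisfy $a_r$, and the models
of $a_r$ of least tuple have level $r$ and therefore verify $d^\flat$. So the
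least tuple of $V_{d^\flat}$ depends only on $r$ too. Hence $D^\flat$ is
balanced, and Theorem~\ref{th:bal} applies.
\end{proof}

Some rewriting is necessary, even for objectives far more general than regular
entropies. Let $D_0=\{(:x),(y:\neg x)\}$, $\ D_+=D_0\cup\{(y:q)\}$ and
$D_-=D_0\cup\{(y:\neg q)\}$.

\begin{theorem}
\label{th:no}
For each $\varepsilon$, let $G_\varepsilon$ be a continuous, strictly concave
function of the distributions on the worlds over $x,y,q$, whose feasible
maximizers for $D_+$ and for $D_-$ are positive. Define closures from these
maximizers as in Definition~\ref{def:closure}. Then, for at least one of $D_+$
and $D_-$, the closure does not include the lexicographic closure.
\end{theorem}
\begin{proof}
For $D_+$, the models of $y\wedge(x\vee\neg q)$ have tuples $(1,0)$, $(1,1)$
and $(2,0)$, and the first belongs to $y\wedge x\wedge q$. So
$y\wedge(x\vee\neg q)\NI q$ is in $D_+^l$. If the maximizer $P_+$ supports this
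assertion, then $P_+(y\wedge\neg q)=o(P_+(y\wedge x))$. The constraints give
\[
P_+(y\wedge x)\le\varepsilon P_+(y)\le
\varepsilon(1+\varepsilon)P_+(y\wedge q).
\]
So the constraint of $(y:q)$ is strict for small $\varepsilon$. Then $P_+$ is a
local maximizer for $D_0$ and, by strict concavity, the unique maximizer for
$D_0$. If the closure of $D_-$ includes $D_-^l$, the same holds of its
maximizer $P_-$. But then $P_+=P_-$ meets the constraints of both $(y:q)$ and
$(y:\neg q)$, which forces $P_+(y)=0$.
\end{proof}

\section{Examples}
\label{sec:ex}
In the following examples $H$ is any presumptive entropy. They show three ways
in which $D^H$ may depart from $D^l$.

\begin{example}[Square roots]
Let $a=\neg p_1\wedge\dots\wedge\neg p_n$, with $n\ge1$, and
\[
D=\{(:p_1),\ldots,(:p_n),(:q),(a:x),(\neg q:y_1),(\neg q:y_2)\}.
\]
This set is irredundant and its last three defaults have rank one. By
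Theorem~\ref{th:weights}, $(a:x)$ weighs $\sqrt n$ and every other default
weighs $1$. Suppose we learn
\[
a\wedge\neg q\wedge
\bigl((\neg x\wedge y_1\wedge y_2)\vee(x\wedge\neg y_1\wedge\neg y_2)\bigr).
\]
The lexicographic closure gives up one default rather than two, and concludes
$\neg x$ for every $n$. The entropy compares $\sqrt n$ with $2$. It concludes
$\neg x$ for $n\le3$ and $x$ for $n\ge5$.
\end{example}

\begin{example}[Two properties of an exceptional class]
For the set $D_+$ of Theorem~\ref{th:no}, the recursion gives
\[
\mu_{(:x)}=\Psi_1,\qquad\mu_{(y:\neg x)}=\Psi_2,\qquad
\mu_{(y:q)}=\Psi_2-\Psi_1 .
\]
The ordering $\prec$ is Lehmann's, except that the tuples $(1,0)$ and $(1,1)$
are merged. For the entropy, the two properties of the class $y$ are equally
reliable. The lexicographic closure trusts $q$ more than $\neg x$, because
giving up $\neg x$ also restores the general default $(:x)$.
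\end{example}

\begin{example}[Adding a weaker default]
Lehmann observes that adding $(:p)$ to $\{(:p\wedge q)\}$ produces the new
conclusion $\neg p\vee\neg q\NI p$. The constraint of $(:p)$ follows from that
of $(:p\wedge q)$, so the addition does not change $D^H$. By symmetry, the three
exceptional worlds are equally probable, and the conclusion is not drawn. In
general, $D^H$ is unchanged when a default is repeated, or added again with a
weaker consequent. The enlarged set is not irredundant, and the weight of
$(:p)$ is $0$.
\end{example}

\section{Discussion}
\label{sec:disc}
The rational closure, the Maximal Entropy closure of~\cite{GMP} and
lexicographic comparison all arise from one maximization problem, and only the
entropy separates them. Among regular entropies, priority for higher ranks and
inheritance by exceptional situations bound the index from opposite sides.
Between the bounds, weighted counting is forced, and on irredundant sets so are
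the weights. At the upper boundary, where $\beta(t)\sim c\log t$,
Theorem~\ref{th:ind} exhibits intermediate logics in which an unrelated default
is inherited by situations of rank below $e^{1/c}$ and is lost above that rank.

Several questions are not settled here. We do not know whether all presumptive
entropies break the ties left by Theorem~\ref{th:weights} in the same way. For
sets that are not irredundant, part~2 of that theorem constrains the weights,
but we have not shown that they are independent of $H$. We have treated one
instance of independence, and it remains open whether a presumptive entropy can
satisfy full syntax splitting. Finally, definability was used to guarantee that
limits exist. Oscillating profiles lie outside the classification, although
Theorem~\ref{th:no} still applies to them.

\end{document}
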